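# Sparse CDMA – regular degrees are optimal among random ensembles, and beat dense spreading at large finite degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare random sparse spreading codes for Code Division Multiple Access (CDMA) by their spectral efficiency under optimal decoding, for independent symbols from any finite real constellation. Among codes drawn at random with prescribed degrees, the regular ensemble is proved to be asymptotically optimal for given mean degrees, at every load and for any additive memoryless noise. The same proof applies to standard low-density parity-check ensembles on binary memoryless symmetric channels. For Gaussian noise and random antipodal gains, and under a moment condition on the chip degrees, we determine the correction of order $1/L$ to Tanaka's formula, where $L$ is the mean number of users per chip. It follows that at any fixed load and noise level, once $L$ is large enough, regular codes strictly outperform dense random spreading, while codes with Poissonian chip degrees fall strictly below it.

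## 1. Background

In CDMA many users share a set of chips, and the receiver separates them by their signatures. For dense random signatures the spectral efficiency under optimal decoding is given by the replica formula of Tanaka [2], which was extended to general inputs in [3] and has since been proved [4, 5]. Sparse signatures [6, 7] make message passing cheap. They raise two design questions: how the non-zero entries should be distributed, and what is lost or gained relative to dense spreading.

Raymond and Saad [1] studied both questions for binary symbols, comparing irregular, partly regular and regular ensembles. From a calculation on one isolated chip they argued that the regular ensemble should be the best sparse random code. Numerical solution of the replica symmetric equations suggested three further conclusions: regular codes beat dense codes when the noise is strong but not when it is weak, Poissonian chip connectivity is always inferior to both, and the irregular ensemble improves with its density.

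To our knowledge, rigorous comparisons have been confined to infinite degree or to Gaussian symbols. Sparse codes approach dense ones as the degree diverges [7, 8], but those results do not say from which side. For Gaussian symbols the information depends only on the spectrum of the signature matrix. Shental, Zaidel and Shamai [9, 10] used this to show that regular codes beat dense ones, and compared them with particular irregular ensembles (see also [11]). Optimal allocations for Gaussian symbols with fading were found in [12], for degrees proportional to the system size. For discrete symbols the spectrum is insufficient, and first order transitions occur. A variational formula is known for graphs with given degrees, under symmetry and convexity hypotheses on the channel [13], but it does not by itself rank ensembles.

We prove the following for every finite real constellation, with no assumption on replica symmetry or on the number of fixed points.

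- Making either degree sequence more even cannot lower the spectral efficiency in the large system limit. The regular ensemble is therefore optimal among all degree distributions with the same means, at every finite degree and for any additive memoryless noise (Theorem 1 and Corollary 1).
- For Gaussian noise and random antipodal gains, and under a moment condition on the chip degrees, a scalar formula gives the spectral efficiency up to $O(L^{-2})$. The shape of the chip degree distribution enters only through its mean excess degree (Theorem 2).
- In the same setting, at any fixed load and noise level and for all large $L$,
$$\nu_{\rm irregular}<\nu_{\rm partly\ regular}<\nu_{\rm dense}<\nu_{\rm regular}.$$

We also prove monotonicity in density for the irregular ensemble and, for binary symbols, the crossover between regular and dense codes at fixed degree.

Several ideas are borrowed. Equalising degrees two nodes at a time was used by Dietzfelbinger and Rink [14] for matchings. Decoupling by revealing a few symbols is due to Montanari [15], and spare sockets are used as in [13]. Our interpolation is related to [16] and to adaptive interpolation [17]. Deriving concentration at a minimising point follows Mourrat [18].

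Section 2 defines the model and section 3 develops the tools. The theorems are stated and proved in section 4, and section 5 discusses what remains open.

## 2. The model

There are $K$ users and $N$ chips, with load $K/N\to\alpha$. The received signal is
$$\mathbf y=\sum_{k=1}^K \mathbf s_k b_k+\boldsymbol\omega .$$
The symbols $b_k$ are independent with law $P_0$, which is supported on $q\ge2$ real points and has mean zero and variance one. The noise components are independent and identically distributed. The receiver knows the signature matrix $\mathbf s$. The spectral efficiency, in nats, is
$$\nu_N=N^{-1}I(\mathbf b;\mathbf y\mid\mathbf s).$$

Throughout, $Z$ is a standard Gaussian variable. Let $I_0(S)=I(b;\sqrt S\,b+Z)$. This function is concave, with $I_0'=\tfrac12\,\mathrm{mmse}\in(0,\tfrac12]$ [19]. For independent Gaussian signature entries of variance $1/K$ and Gaussian noise of variance $\sigma^2$, $\nu_N$ converges [5] to
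$$\nu_{\rm dense}=\min_{0<\eta\le1}\Big\{\alpha I_0\Big(\frac{\eta}{\alpha\sigma^2}\Big)+\psi_0(\eta)\Big\},\qquad \psi_0(\eta)=\frac{\eta-1-\ln\eta}{2}.\tag{1}$$

### 2.1 Code Ensembles

Give user $k$ a number $C_k$ of sockets and chip $\mu$ a number $L_\mu$, with $E$ sockets on each side. Match the two sides uniformly at random. Each chip socket carries an independent copy of a gain $\xi$, and $s_{\mu k}$ is the sum of the gains on the edges joining $\mu$ to $k$.

The ensemble $(P_C,P_L)$ is obtained when the empirical degree laws and their means converge to those of variables $\tilde C\sim P_C$ and $\tilde L\sim P_L$. The means $C$ and $L$ are positive and finite, and $\alpha=L/C$. As in [1], the ensemble is *irregular* if both laws are Poissonian, *partly regular* if $\tilde C$ is constant and $\tilde L$ is Poissonian, and *regular* if both are constant.

We use two settings.

- In the **Gaussian setting** the gains are $\pm L^{-1/2}$ with equal probability, and the noise is Gaussian with variance $\sigma^2>0$.
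- In the **general setting** the symbols, gains and noise lie in $\mathbb R$ or in a finite field. Their laws are arbitrary, except that the symbols take $q$ values. The receiver may also observe each $b_k$ through a fixed memoryless channel with output $z_k$, and all informations are then conditional on $\mathbf z$.

We neither need nor prove convergence of $\nu_N$. A formula for $\nu$ is asserted for every limit point as $N\to\infty$. For two ensembles, $\nu\le\nu'$ means $\liminf(\nu'_N-\nu_N)\ge0$, and $\nu<\nu'$ means that this lower limit is positive.

## 3. Methodology

### 3.1 Local Changes and Decoupling

**Lemma 1.** *Altering the signature of one user, or revealing its symbol, changes the information by at most $\ln q$.*

*Proof.* In $I(\mathbf b;\mathbf y)=I(b_k;\mathbf y)+I(\mathbf b;\mathbf y\mid b_k)$, the first term lies in $[0,\ln q]$ and the second is unaffected. ∎

A pair of sockets can be inserted into, or removed from, a uniform matching with one re-pairing. Hence ensembles whose degree sequences differ in $m$ sockets have informations differing by $O(m)$. In particular $\nu_N$ depends only on $(P_C,P_L)$, up to $o(1)$. Lemma 1 and Azuma's inequality also give concentration over codes, so for bounded degrees it makes no difference if repeated edges are forbidden.

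A *pin* is an extra chip socket that reveals the symbol attached to it. A *dummy* is an extra user socket carrying the known symbol $0$. The number of pins will be an independent variable $T$, uniform on $\{0,\dots,M-1\}$.

**Lemma 2.** *Let $W$ be any data. Let $k_1,\dots,k_{M+d}$ be random users or dummies whose law given $(W,\mathbf b)$ is exchangeable and does not depend on $\mathbf b$. Pin $k_1,\dots,k_T$. Let $P$ be the posterior law of the next $d$ symbols given $W$, the indices and the pins, and let $P^\otimes$ be the product of its marginals. Then*
$$\mathbb E\|P-P^\otimes\|_{\rm TV}\le d\sqrt{(\ln q)/M}.$$
*Suppose these symbols, with at most two further symbols independent of them, are sent through any channel. Replacing $P$ by $P^\otimes$ changes the information by at most $c(d+2)^{3/2}M^{-1/4}$ in mean, where $c$ depends only on $q$.*

*Proof.* Put $h_t=H(b_{k_{t+1}}\mid W,\mathbf k,b_{k_1},\dots,b_{k_t})$. By exchangeability this is non-increasing in $t$, and it lies in $[0,\ln q]$. Given $T=t$, the mean relative entropy of $P$ from $P^\otimes$ is $\sum_{j<d}(h_t-h_{t+j})$. Its average over $t$ is at most $d^2(\ln q)/M$. Pinsker's inequality gives the first claim.

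Two laws at distance $\delta$ can be written as $(1-\delta)R+\delta R_1$ and $(1-\delta)R+\delta R_2$. Revealing the mixture component lowers the information by an amount between $0$ and the binary entropy of $\delta$. The two informations therefore differ by at most $\delta(d+2)\ln q+2\sqrt\delta$. Jensen's inequality gives the second claim. ∎

### 3.2 Diminishing Returns

Chips and users share one property: each extra edge is worth less than the previous one. Both parts of the next lemma are known; for (a) see [20].

**Lemma 3.** *Define a set function $g$ in one of two ways.*

*(a) $g(A)=I(V_A;\sum_{j\in A}V_j+\omega)$, where $\omega$ and the finitely valued $V_j$ are independent.*

*(b) $g(A)=I(b;y_A\mid z)$, where $z$ and the $y_j$ are independent given $b$.*

*For distinct $j,l\notin A$, the quantity $g(A+j)+g(A+l)-g(A)-g(A+j+l)$ equals, respectively,*
$$I\Big(V_j;V_l\ \Big|\ V_j+V_l+\sum_{i\in A}V_i+\omega\Big)\qquad\text{or}\qquad I(y_j;y_l\mid y_A,z).\tag{2}$$
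*Hence the average $\bar g(m)$ of $g$ over the $m$-element subsets of a finite index set is concave in $m$.*

*Proof.* In (a), put $U=\sum_{i\in A}V_i+\omega$ and $Y=V_j+V_l+U$. The chain rule gives
$$g(A+j)-g(A)=I(V_j;V_j+U)=I(V_j;Y,V_l),$$
and likewise $g(A+j+l)-g(A+l)=I(V_j;Y)$. Subtract.

In (b), the quantity is $I(b;y_j\mid y_A,z)-I(b;y_j\mid y_l,y_A,z)$. This equals the expression in (2) because $I(y_j;y_l\mid b,y_A,z)=0$.

Averaging over $A,j,l$ gives concavity. ∎

### 3.3 Single Chip Expansion

The rest of section 3 concerns the Gaussian setting. Write $D(Y)$ for the relative entropy of $Y$ from the Gaussian with the same mean and variance. We need an entropic Edgeworth expansion (compare [21]) that is uniform over the laws of the summands.

**Lemma 4.** *Fix $a\ge1$. Let $Y$ have variance one and be the sum of independent centred variables: a Gaussian of variance at least $1/a$, and $d$ variables bounded by $aL^{-1/2}$, where $1\le d\le2L$. Let $\kappa_3,\kappa_4$ be the cumulants of $Y$ and put $\lambda=d/L^2$. For large $L$,*
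$$D(Y)=\frac{\kappa_3^2}{12}+\frac{\kappa_4^2}{48}+O\big((|\kappa_3|+\lambda)\,\epsilon\big),\qquad \epsilon=\kappa_3^2+\lambda L^{-1/2},$$
*with constants depending only on $a$.*

*Proof.* Note that $\kappa_3=O(L^{-1/2})$ and $\kappa_4=O(\lambda)$. Let $p$ and $\phi$ be the densities of $Y$ and $Z$, and put $f(\zeta)=\mathbb E\,e^{\zeta Y-\zeta^2/2}$. Fourier inversion along $\mathrm{Re}\,\zeta=x$ gives
$$p(x)/\phi(x)=\mathbb E f(x+\mathrm iZ).$$

For $|\zeta|\le2\ln^2L$, expanding the cumulant generating function of each summand gives
$$\ln f(\zeta)=\kappa_3\zeta^3/6+\kappa_4\zeta^4/24+O(\lambda L^{-1/2}|\zeta|^5)=o(1).$$
In this range, therefore,
$$f(\zeta)=1+\kappa_3\zeta^3/6+\kappa_4\zeta^4/24+O\big(\epsilon(1+|\zeta|^{10})\big).$$

For all real $x,t$, Hoeffding's lemma gives $|f(x+\mathrm it)|\le\exp\{a^2x^2+(1-1/a)t^2/2\}$. So when $|x|\le\ln L$, the event $|Z|>\ln^2L$ contributes less than any power of $1/L$. The Hermite polynomials satisfy $H_k(x)=\mathbb E(x+\mathrm iZ)^k$. Thus $r=p/\phi-1$ obeys
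$$r(x)=\frac{\kappa_3}{6}H_3(x)+\frac{\kappa_4}{24}H_4(x)+O\big(\epsilon(1+x^{10})\big),\qquad |x|\le\ln L.$$

Now $D(Y)=\int\phi\,[(1+r)\ln(1+r)-r]$. For $|x|\le\ln L$ the bracket is $r^2/2+O(|r|^3)$. Elsewhere the integrand lies between $0$ and $(c+x^2/2)p+\phi$, because $p$ is bounded. That region contributes less than any power of $1/L$, because $Y$ is sub-Gaussian. Orthogonality of $H_3$ and $H_4$, whose squared norms are $6$ and $24$, completes the proof. ∎

We next compare a chip with separate observations of its sockets. Put
$$\eta_0=\frac{\sigma^2}{2\sigma^2+4},\qquad J=[\eta_0,2],\qquad \rho=\eta/\sigma^2\quad(\eta\in J).$$
Let $\pi$ be a law on distributions over the constellation together with $0$. Draw distributions $p_1,p_2,\dots$ independently from $\pi$, and then independent symbols $b_j\sim p_j$. Define
$$\Gamma(\pi,\eta)=\mathbb E\,I\Big(b_1,\dots,b_{\tilde L};\ \sum_{j\le\tilde L}\xi_jb_j+\omega\Big)-L\,\mathbb E\,I\big(b_1;\ \xi_1b_1+\rho^{-1/2}Z\big).\tag{3}$$
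The informations are computed given $\tilde L$, the gains and the $p_j$.

Let $v_j$ and $u_j$ be the variance and third central moment of $p_j$, and let $\bar v=\mathbb E v_1$. We impose the moment condition
$$|\mathbb E(\tilde L-L)^3|\le BL,\qquad \mathbb E(\tilde L-L)^6\le BL^3.\tag{4}$$
Constant and Poissonian degrees with $L\ge1$ satisfy it with an absolute constant $B$. Put
$$\theta=\frac{L-\operatorname{Var}\tilde L}{L^2}=O(1/L).$$
Only pairs $(\pi,\eta)$ that are nearly self-consistent will matter, meaning that
$$|\sigma^2+\bar v-1/\rho|\le c_1/L.\tag{5}$$

**Lemma 5.** *Under (4) and (5), for large $L$,*
$$\Gamma(\pi,\eta)=\psi_0(\eta)+\tfrac14\theta(1-\eta)^2+O(L^{-2}).$$
*If $\tilde L$ is Poissonian, then also*
$$\Gamma(\pi,\eta)\le\psi_0(\eta)-\frac{(1-\eta)^4}{8L^2}+O(L^{-5/2}).$$
*The constants depend only on $P_0,\sigma,B,c_1$.*

*Proof.* Set
$$x=\rho\Big(\sigma^2+\frac1L\sum_{j\le\tilde L}v_j\Big)-1,\qquad \delta=\mathbb Ex,\qquad m_k=\rho^kL^{1-k}\,\mathbb Ev_1^k .$$
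Then $1+x\ge\eta_0$, $\delta=O(1/L)$ and $\rho\bar v=1-\eta+\delta$. The moments of a random sum, together with (4), give
$$\operatorname{Var}x=m_2-\theta(\rho\bar v)^2,\qquad \mathbb Ex^3=O(L^{-2}),\qquad \mathbb Ex^6=O(L^{-3}).$$

Each information in (3) equals its value for Gaussian inputs of the same variance, minus $D$ of the output. Accordingly write $\Gamma=\Gamma_G-\Gamma_D$, where
$$2\Gamma_G=\mathbb E\ln\frac{1+x}{\eta}-L\,\mathbb E\ln\Big(1+\frac{\rho v_1}{L}\Big),\qquad \Gamma_D=\mathbb ED_{\rm chip}-L\,\mathbb ED_{\rm socket}.$$

*The non-Gaussian part.* Since $D_{\rm chip}=O(\tilde L/L)$, the event $\tilde L>2L$ contributes $O(L^{-3})$ by (4). On its complement apply Lemma 4 to the standardised chip output, for which
$$\kappa_3=(\rho/L)^{3/2}(1+x)^{-3/2}\sum_{j\le \tilde L}\pm u_j .$$
The signs are those of the gains. Averaging over them gives $\mathbb E|\kappa_3|^k=O(L^{-k})$ for $k\le3$. Since $\mathbb E|x|=O(L^{-1/2})$, we obtain
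$$\mathbb ED_{\rm chip}=\frac{\rho^3\,\mathbb Eu_1^2}{12L^2}+\frac{\mathbb E[\kappa_4^2;\tilde L\le2L]}{48}+O(L^{-5/2}).$$
Lemma 4 with $d=1$ gives
$$L\,\mathbb ED_{\rm socket}=\frac{\rho^3\,\mathbb Eu_1^2}{12L^2}+O(L^{-3}).$$
The third moments cancel. Hence $\Gamma_D=O(L^{-2})$ and $\Gamma_D\ge-O(L^{-5/2})$.

*The Gaussian part.* Taylor expansion of both logarithms gives
$$2\Gamma_G-2\psi_0(\eta)=\frac{m_2-\mathbb Ex^2}{2}+\frac{\mathbb Ex^3-m_3}{3}-\frac{\mathbb Ex^4}{4}+O(L^{-5/2}).\tag{6}$$
The first term is $\tfrac12\theta(1-\eta)^2+O(L^{-2})$, and the others are $O(L^{-2})$. This proves the first claim.

For Poissonian $\tilde L$, the $k$th cumulant of $x$ is $m_k$ for $k\ge2$. Up to $O(L^{-5/2})$, the right side of (6) is then
$$-\tfrac12\delta^2+\delta m_2-\tfrac34m_2^2=-\tfrac12(\delta-m_2)^2-\tfrac14m_2^2 .$$
Finally $m_2\ge(\rho\bar v)^2/L=(1-\eta)^2/L+O(L^{-2})$. ∎

### 3.4 Interpolation

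The next lemma carries the single chip estimate over to the whole system. Define
$$\Phi(\eta)=\alpha\,\mathbb E\,I_0\Big(\frac{\eta\,\tilde C}{L\sigma^2}\Big).$$

**Lemma 6.** *Given $P_0,\sigma,c_0$, there are $c_1$ and $L_0$ with the following property. Take any ensemble with $L\ge L_0$, and any $\psi\in C^2(J)$ with $|\psi'-\psi_0'|\le c_0/L$. Let $a_-$ and $a_+$ be the infimum and supremum of $\Gamma(\pi,\eta)-\psi(\eta)$ over the pairs satisfying (5). Then*
$$a_-\le\nu-\min_J(\Phi+\psi)\le a_+ .$$

*Proof.* Replace the far tail of each degree law by a law on two consecutive integers with the same conditional mean. By Lemma 1 this changes $\nu$, $\Phi$ and $\Gamma$ arbitrarily little, uniformly in $\pi$ and $\eta$. We may therefore assume that all degrees are at most some $\Delta$. Error terms as $N\to\infty$ may depend on the ensemble, but $c_1$ and $L_0$ will not.

*Step 1: the interpolating systems.* Draw the chip degrees independently from $P_L$. Add $o(N)$ dummies, so that there are at least $NL+N^{2/3}$ user sockets. Take $M=\lceil\sqrt N\rceil$, and attach the chip sockets and $T$ pins by a uniform injection. At least $N^{2/3}/2$ sockets remain unused, outside an event of probability $e^{-cN^{1/3}}$ which contributes $o(1)$ to everything below.

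In system $n$, chips $1,\dots,n$ are observed as usual. The remaining chips are *split*: each of their sockets is observed separately, as $\xi b+\rho^{-1/2}Z$ with independent noise. Let $F_n(\eta)$ be the mean information in all the data, including the pins. By Lemma 1, uniformly in $\eta$,
$$F_0=N\Phi+o(N),\qquad F_N=N\nu_N+o(N),\qquad |F_{n+1}-F_n|\le\Delta\ln q .$$
Let
$$G_n=\min_J\{F_n+(N-n)\psi\},$$
and let $\eta_n$ be a minimiser. Then
$$(F_{n+1}-F_n-\psi)(\eta_{n+1})\le G_{n+1}-G_n\le(F_{n+1}-F_n-\psi)(\eta_n).\tag{7}$$
Fix $\varepsilon>0$. It suffices to show that both outer terms lie in $[a_--o(1),\,a_++o(1)]$, uniformly for $n\le(1-\varepsilon)N$. The lemma then follows by summing (7) and letting $\varepsilon\to0$.

For a split chip $\mu$, let $Q_\mu$ be $1/L$ times the sum of the posterior variances of the symbols at its sockets. Let $\bar Q$ be the average of $Q_\mu$ over the split chips. By [19], $F_n$ is concave and
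$$F_n'=\frac{N-n}{2\sigma^2}\,\mathbb E\bar Q,\qquad 0\le\mathbb E\bar Q\le1 .$$
We have $\psi_0'\le-1/\sigma^2$ on $[\eta_0,2\eta_0]$ and $\psi_0'\ge1/6$ on $[3/2,2]$. For large $L$ the minimisers therefore lie in $[2\eta_0,3/2]$.

From now on $\eta$ is $\eta_n$ or $\eta_{n+1}$. In either case it minimises $F_n+(N-n)\psi$ to within $O(1)$.

*Step 2: self-averaging.* Let $\ell(\eta)=-\ln P(\mathbf b\mid\text{data})$ in system $n$. We claim that $\mathbb E|\ell-\mathbb E\ell|=o(N)$, uniformly on $J$. Without pins,
$$\ell=\ln\sum_{\boldsymbol\tau}\frac{P_0(\boldsymbol\tau)}{P_0(\mathbf b)}\exp\Big(-\sum_o\Big\{\tfrac12\big(\mathbf a_o\cdot(\mathbf b-\boldsymbol\tau)\big)^2+Z_o\,\mathbf a_o\cdot(\mathbf b-\boldsymbol\tau)\Big\}\Big),$$
where the observations have been rescaled to $\mathbf a_o\cdot\mathbf b+Z_o$.

Expose the symbols one at a time, and then the chips, each with its degree, attachments, gains and noise. By re-pairing sockets, two outcomes of one step can be completed to systems that differ in boundedly many terms of the exponent. Each such term is $O(1+|Z_o|)$, uniformly in $\boldsymbol\tau$, and $\ln P_0(\mathbf b)$ changes by $O(1)$. The martingale increments thus have bounded second moments, and $\operatorname{Var}\ell=O(N)$. The pins lower $\ell$ by a non-negative amount of mean at most $M\ln q$. This proves the claim.

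*Step 3: the mean variance is determined by $\eta$.* Put $v^*=-2\sigma^2\psi'(\eta)$ and fix $0<h<\eta_0$. Realise the data at $\eta+h$ as the data at $\eta$ together with a further observation of each split socket, with noise variance $\sigma^2/h$. Let
$$\Lambda=\mathbb E[\ell(\eta)-\ell(\eta+h)\mid\text{data at }\eta].$$
This is the information in the further observations, computed under the posterior. The Gaussian capacity bound gives, for every value of the data,
$$\Lambda\le\frac{h(N-n)}{2\sigma^2}\,\bar Q .$$
Step 2 gives $\mathbb E|\Lambda-\mathbb E\Lambda|=o(N)$. Near-minimality gives
$$\mathbb E\Lambda=F_n(\eta+h)-F_n(\eta)\ge-(N-n)\,[\psi(\eta+h)-\psi(\eta)]-O(1).$$
Together these imply $\mathbb E(v^*-\bar Q)_+\le O(h)+o(1)$.

In the other direction, concavity and near-minimality give
$$hF_n'(\eta)\le F_n(\eta)-F_n(\eta-h)\le-(N-n)\,[\psi(\eta)-\psi(\eta-h)]+O(1),$$
so $\mathbb E\bar Q\le v^*+O(h)+o(1)$. Letting $N\to\infty$ and then $h\to0$,
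$$\mathbb E|\bar Q-v^*|\to0.\tag{8}$$

*Step 4: a cavity of two chips.* Remove chips $n+1$ and $n+2$. Let $\pi$ be the empirical law of the posterior marginals at the unattached sockets, given the other chips and the pins. The removed chips attach to a uniform sample of these sockets. By Lemma 2, we may treat their symbols as independent, with marginals drawn independently from $\pi$, at a cost $o(1)$. Chip $n+2$ then contributes equally to systems $n$ and $n+1$, so
$$F_{n+1}(\eta)-F_n(\eta)=\mathbb E\,\Gamma(\pi,\eta)+o(1).\tag{9}$$

Given $\pi$, let $\tilde v$ be the mean posterior variance of $b_1\sim p_1\sim\pi$ after one socket observation. The conditional means of $Q_{n+1}$ and $Q_{n+1}Q_{n+2}$ are continuous functions of $\eta$ and of the joint cavity law of at most $2\Delta$ symbols. By compactness they are uniformly continuous, so the same replacement gives
$$\mathbb EQ_{n+1}=\mathbb E\tilde v+o(1),\qquad \mathbb E\,Q_{n+1}Q_{n+2}=\mathbb E\tilde v^2+o(1).$$
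The $Q_\mu$ are bounded and exchangeable. The left sides are therefore $\mathbb E\bar Q$ and $\mathbb E\bar Q^2+o(1)$. By (8), $\tilde v-v^*\to0$ in probability.

Let $b_{\max}$ be the largest modulus of a symbol. The difference $\bar v-\tilde v$ is the mean square change in the posterior mean caused by one socket observation. By Pinsker's inequality it is at most $2b_{\max}^2$ times the information in that observation, hence at most $b_{\max}^4\rho/L$. Also
$$|\sigma^2+v^*-1/\rho|\le2\sigma^2c_0/L .$$
Thus (5) holds with probability tending to one, for $c_1=1+2\sigma^2c_0+2b_{\max}^4/\sigma^2$. Since $\Gamma$ is bounded, (9) gives the required bounds on (7). ∎

## 4. Results

### 4.1 Optimality of Regular Degrees

A *transfer* takes two users, or two chips, of degrees $d_1\ge d_2+2$ and gives them degrees $d_1-1$ and $d_2+1$. Up to relabelling, one integer sequence is reachable from another by transfers exactly when it is majorised by it.

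**Theorem 1.** *In the general setting, take degree sequences with $E$ edges and all degrees at most $\Delta$. Any succession of transfers, on either or both sides, lowers the ensemble average of the information by at most $c\,\Delta^4E^{4/5}$. The constant $c$ depends only on $q$.*

*Proof.* Add $M=\lceil E^{4/5}\rceil$ dummies. Attach the $E$ chip sockets and $T$ pins to the $E+M$ user sockets by a uniform injection. We recover the original ensemble by deleting the pins and re-matching, at random, the chip sockets that landed on dummies. By Lemma 1 the informations differ by at most $2M\ln q$. We make all transfers in the modified ensemble.

Each transfer lowers the sum of squared degrees by at least two, so there are at most $\Delta E$ transfers. It suffices to show that each loses at most $c\Delta^3E^{-1/5}$.

*Transfer between chips.* Let $W$ consist of $\mathbf z$ and the code and outputs of all other chips. With $d=d_1+d_2$, there remain $M+d$ user sockets. Order them at random, pin the first $T$, and attach the next $d$ to the two chips. The information carried by $W$ and the pins is unaffected by the transfer.

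By Lemma 2 we may replace the posterior of the $d$ symbols by $P^\otimes$, at a cost $c\Delta^{3/2}M^{-1/4}$. The two chips then contribute $g(A)+g(A^c)$. Here $g$ is as in Lemma 3(a) with $V_j=\xi_jb_j$, and $A$ is the set of sockets on the first chip. By exchangeability $A$ may be taken uniform among sets of its size. The change due to the transfer is
$$\bar g(d_1-1)+\bar g(d_2+1)-\bar g(d_1)-\bar g(d_2)\ge0.\tag{10}$$

*Transfer between users.* Use the same injection before and after the transfer, changing only the owner of one socket. Except with probability at most $2\Delta M/E+2\Delta^3/E$, the $d_1+d_2$ sockets of the two users are attached to distinct chips. On the exceptional event the informations differ by at most $2\ln q$.

Otherwise, condition on the set of chip sockets so attached. Their chips have $d\le2\Delta^2$ further sockets. Let $W$ consist of $\mathbf z$ and the code and outputs of all remaining chips. Again $M+d$ user sockets are left, for the pins and these $d$ sockets. The symbols of the two users are independent of each other and of all other symbols, given $W$ and the pins. Lemma 2 allows the replacement of $P$ by $P^\otimes$ at a cost $c\Delta^3M^{-1/4}$.

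After the replacement, the two users and their chips form two independent stars. A star with central symbol $b$ and chip set $A$ contributes
$$I(b;y_A\mid z)+\sum_{\mu\in A}I(\text{other symbols on }\mu;\ y_\mu\mid b).$$
The total of the sums over both stars does not depend on how the chips are divided. The first term is the function $g$ of Lemma 3(b), and it is the same function for both users. The division is uniform given the degrees, so (10) applies again. ∎

Call a degree law *concentrated* if it is carried by one integer or by two consecutive integers.

**Corollary 1.** *In the general setting, replacing $P_C$ or $P_L$ by the concentrated law with the same mean does not decrease $\nu$. In the Gaussian setting it strictly increases $\nu$, unless the law was already concentrated. In particular, for all positive integers $C,L$ and all $\sigma>0$,*
$$\nu_{\rm irregular}<\nu_{\rm partly\ regular}<\nu_{\rm regular}.$$

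*Proof.* Always transfer from a node of largest degree to one of smallest degree. The degrees are uniformly integrable, and transfers preserve this. For any $\varepsilon>0$, at most $\varepsilon N$ transfers on each side bring all degrees below a constant $\Delta(\varepsilon)$. By Lemma 1 they cost $O(\varepsilon N)$. Continue on the chosen side until no transfer is possible, which loses $o(N)$ by Theorem 1. Then undo the initial transfers on the other side. Letting $\varepsilon\to0$ proves the first claim.

If the law changes, at least $2\delta N$ transfers are needed on the chosen side, for some $\delta>0$. Take $\varepsilon<\delta$. The last $\delta N$ transfers involve nodes of degree at most $\Delta(\delta)$. We show that for each of them the mean of (10) is at least a positive constant independent of $\varepsilon$ and of large $N$. This gives strictness.

There is a constant $\Delta_1$, independent of $\varepsilon$, such that the following holds with probability at least $1/2$ for large $N$. Within distance two of the two nodes, all degrees and noise moduli are at most $\Delta_1$, and there are no pins or dummies. The expression (10) is a sum of averages of the quantities (2), which are continuous in the marginals. By compactness it suffices to show that they are positive on a compact set containing the marginals that can occur on this event.

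For users, $\operatorname{Cov}(y_j,y_l\mid y_A)=\xi_j\xi_l\operatorname{Var}(b\mid y_A)\ne0$, whatever the marginals. So (2) is positive.

For chips, each marginal gives every symbol a probability bounded below, since this is true even given all other symbols. Let $w$ be the density of $\sum_{i\in A}V_i+\omega$. If (2) vanished, there would be $a,a'\neq0$ such that
$$\ln w(y)-\ln w(y-a)-\ln w(y-a')+\ln w(y-a-a')=0\quad\text{for all }y.$$
But $w$ is a finite mixture of Gaussians of variance $\sigma^2$, so the left side tends to $-aa'/\sigma^2\ne0$ as $y\to\infty$. ∎

**Corollary 2.** *Consider standard low-density parity-check ensembles with given mean bit and check degrees. On every binary memoryless symmetric channel, concentrated degrees asymptotically minimise the conditional entropy per bit of a uniformly chosen codeword.*

*Proof.* Take uniform symbols in $\mathbb F_2$, unit gains and no chip noise, and let $\mathbf z$ be the channel output. Then $\mathbf y$ is the syndrome. By channel symmetry, the conditional entropy of the codeword is
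$$H(\mathbf b\mid\mathbf z,\mathbf y)=H(\mathbf b\mid\mathbf z)-I(\mathbf b;\mathbf y\mid\mathbf z).$$
Apply Corollary 1. ∎

At fixed mean degrees, irregularity therefore cannot improve the optimal decoding threshold, defined by the vanishing of this entropy.

### 4.2 Comparison with Dense Spreading

**Theorem 2.** *In the Gaussian setting, let the chip degrees satisfy (4) and let $P_C$ be arbitrary. For $L\ge L_0$,*
$$\nu=\min_{0<\eta\le1}\Big\{\alpha\,\mathbb E\,I_0\Big(\frac{\eta\,\tilde C}{L\sigma^2}\Big)+\frac{\eta-1-\ln\eta}{2}+\frac{L-\operatorname{Var}\tilde L}{4L^2}\,(1-\eta)^2\Big\}+O(L^{-2}).\tag{11}$$
*If the chip degrees are Poissonian, then also*
$$\nu\le\min_{0<\eta\le1}\Big\{\Phi(\eta)+\psi_0(\eta)-\frac{(1-\eta)^4}{8L^2}\Big\}+O(L^{-5/2}).\tag{12}$$
*The implied constants and $L_0$ depend only on $P_0,\sigma,B$, and are uniform for $\sigma$ in compact subsets of $(0,\infty)$. They do not depend on the load or on $P_C$.*

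*Proof.* For (11) apply Lemma 6 with $\psi=\psi_0+\theta(1-\eta)^2/4$. For (12) use $\psi=\psi_0-(1-\eta)^4/(8L^2)$. Lemma 5 bounds $a_\pm$ in the first case and $a_+$ in the second. All constants in these lemmas are locally uniform in $\sigma$.

Since $0\le\Phi'\le1/(2\sigma^2)$, for large $L$ the function $\Phi+\psi$ decreases on $(0,\eta_0]$ and increases on $[1,2]$. Its minima over $J$ and over $(0,1]$ therefore agree. ∎

The coefficient in (11) has a simple meaning. If $L_{\rm ex}=\mathbb E\tilde L(\tilde L-1)/L$ is the mean number of interferers met along an edge, then $\theta=1-L_{\rm ex}/L$. This makes quantitative the role of excess chip connectivity suggested in section 3.1 of [1].

**Corollary 3.** *In the Gaussian setting, fix $P_0$, $\sigma$ and $\alpha_0>0$. There are $c>0$ and $L_1$ such that, for all $\alpha\ge\alpha_0$ and $L\ge L_1$:*

*(a) the regular ensemble has $\nu\ge\nu_{\rm dense}+c/L$;*

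*(b) every ensemble with Poissonian chip degrees has $\nu\le\nu_{\rm dense}-c/L^2$.*

*At fixed rational $\alpha$, with $\eta_*$ the largest minimiser in (1),*
$$\nu_{\rm regular}=\nu_{\rm dense}+\frac{(1-\eta_*)^2}{4L}+o(1/L).\tag{13}$$

*Proof.* Put $\Phi_0(\eta)=\alpha I_0(\eta/(\alpha\sigma^2))$. By concavity $\Phi\le\Phi_0$, with equality for constant user degree. On $(0,1]$,
$$\Phi_0'\ge\frac{\mathrm{mmse}\big(1/(\alpha_0\sigma^2)\big)}{2\sigma^2}>0 .$$
The other terms in (1) and (11) have derivative $O(1-\eta)$ near $\eta=1$. So all minimisers for the dense and regular ensembles satisfy $1-\eta\ge c_2$, for some $c_2>0$ independent of $\alpha$ and $L$.

For (a), evaluate (11) at its minimiser, with $\operatorname{Var}\tilde L=0$. For (b), evaluate the right side of (12) at a minimiser of (1).

For (13), substituting $\eta_*$ in (11) gives the upper bound. Every limit of minimisers of (11) minimises (1), which gives the lower bound. ∎

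Thus dense random spreading is never the best member of the regular family: at each rational load and each noise level, some finite degree does strictly better. The uniformity in $\alpha$ also covers heavily loaded systems in which each user occupies only two or three chips.

Formula (11) remains valid where solutions coexist. Suppose that (1) has exactly two minimisers $\eta_-<\eta_+$ at $\sigma=\sigma_c$, and put $\sigma^{-2}=\sigma_c^{-2}(1+t/L)$ with $t$ fixed. At a minimiser, the derivative of the bracket in (1) with respect to $\ln\sigma^{-2}$ is $(1-\eta)/2$. The argument for (13) then gives
$$\nu_{\rm regular}=\nu_{\rm dense}(\sigma_c)+\frac1L\min_\pm\Big\{\frac{t(1-\eta_\pm)}2+\frac{(1-\eta_\pm)^2}4\Big\}+o(1/L).$$
The branches cross at $t=-(2-\eta_--\eta_+)/2<0$. On this scale the better solution takes over at a lower signal-to-noise ratio than it does for dense codes.

### 4.3 Increasing the Density

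For the irregular ensemble, the comparison with dense spreading holds at every degree.

**Theorem 3.** *In the Gaussian setting at fixed $\alpha$ and $\sigma$, if $L<L'$ and $L'/L$ is rational, then*
$$\nu_{\rm irregular}(L)\le\nu_{\rm irregular}(L')<\nu_{\rm dense}.$$

*Proof.* Generate the ensemble by letting each chip choose a Poissonian number of users, independently and uniformly. Pin $T$ uniformly chosen users, with $M=\lceil\sqrt N\rceil$. Change the chips from density $L$ to density $L'$ one at a time, changing their gains accordingly.

Let $\chi(\pi,L)$ denote the first term of (3) for Poissonian $\tilde L$. By Lemma 2, each step changes the information by $\mathbb E[\chi(\pi,L')-\chi(\pi,L)]+o(1)$. Here $\pi$ is the empirical law of the users' marginals given the pins and the other chips.

Choose $\delta$ so that $L$ and $L'$ are integer multiples of it. Let each of $U_1,U_2,\dots$ be a sum of Poisson$(\delta)$ randomly signed symbols with laws drawn from $\pi$, plus a Gaussian of variance $\delta\sigma^2$. Write $h$ for differential entropy given the numbers, signs and laws of the symbols. Then
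$$\chi(\pi,n\delta)=\mathbb E\,h\Big(\frac{U_1+\dots+U_n}{\sqrt{n\delta}}\Big)-h(\omega).$$
Artstein, Ball, Barthe and Naor [22] proved, for independent square integrable variables, that
$$e^{2h(U_1+\dots+U_{n+1})}\ge\frac1n\sum_{j=1}^{n+1}e^{2h(\sum_{i\ne j}U_i)}.$$
Bound the arithmetic mean below by the geometric mean, take logarithms and average. This gives $\chi(\pi,(n+1)\delta)\ge\chi(\pi,n\delta)$, and hence the first inequality.

For the second, compare $L'$ with a large multiple of itself and use Corollary 3(b). ∎

### 4.4 Crossover at Fixed Degree

The degree $L_1$ in Corollary 3(a) must depend on the noise. The next result shows this, and confirms for spectral efficiency the crossover reported in [1].

**Theorem 4.** *In the Gaussian setting with symbols $\pm1$, fix integers $C\ge1$ and $L\ge2$. Then $\nu_{\rm regular}>\nu_{\rm dense}$ for all sufficiently large $\sigma$, and $\nu_{\rm regular}<\nu_{\rm dense}$ for all sufficiently small $\sigma$.*

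*Proof.* Put $\gamma=\sigma^{-2}$ and $S=\gamma/\alpha$. All but $o(N)$ users have cycle-free neighbourhoods of any fixed radius.

*Strong noise.* Expand $I(\mathbf b;\mathbf y)=\sum_kI(b_k;\mathbf y\mid b_1,\dots,b_{k-1})$. Bound each term below by using only the matched filter of user $k$. If this user has $n_k$ interferers of higher index, the filter has signal variance $S$, interference variance $\gamma n_k/(CL)$ and unit noise.

A fixed bounded input, scaled to variance $x\to0$, carries information $x/2-x^2/4+o(x^2)$ in unit Gaussian noise [19]. Apply this to the interference with and without the signal, and subtract. The filter carries
$$\frac S2-\frac{S^2}4-\frac{S\gamma n_k}{2CL}+o(\gamma^2).$$
Since $\sum_kn_k=NL(L-1)/2+o(N)$, we obtain
$$\nu_{\rm regular}\ge\frac\gamma2-\frac{\gamma^2}4\Big(1+\frac1\alpha-\frac1L\Big)+o(\gamma^2).$$
Taking $\eta=1-\gamma$ in (1) bounds $\nu_{\rm dense}$ above by the same expression without the term $1/L$.

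*Weak noise.* A minimiser in (1) satisfies
$$\psi_0(\eta)\le\alpha[I_0(S)-I_0(\eta S)]\le\alpha\ln2 .$$
It is therefore bounded away from zero, and the first inequality then forces $\eta\to1$ as $S\to\infty$. Using $\psi_0(\eta)\ge(1-\eta)^2/4$ and $\mathrm{mmse}(x)\le2e^{-x/2}$,
$$\alpha I_0(S)-\nu_{\rm dense}\le\tfrac14\big(\alpha S\,\mathrm{mmse}(\eta S)\big)^2\le e^{-S+o(S)}.$$

With high probability the regular code contains $cN$ disjoint pairs of users, without repeated edges, such that each pair shares exactly one chip. Give the receiver all other symbols when decoding each pair and each remaining user. By the chain rule this can only increase the total information, so
$$\nu_{\rm regular}\le\alpha I_0(S)-c\,I(b_1;b_2\mid\mathbf y).$$
The last term refers to two isolated users whose signatures have correlation $1/C$, after a change of sign if necessary.

In units of the noise, their four signal points have squared norms $2S(1\pm1/C)$. The projection of $\mathbf y$ on the span of the signatures lies within $1/S$ of the origin with probability $e^{-S(1-1/C)+o(S)}$. On that event the posterior tends to the uniform law on $\{(1,-1),(-1,1)\}$, under which the two symbols share information $\ln2$. Hence
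$$I(b_1;b_2\mid\mathbf y)\ge e^{-S(1-1/C)+o(S)},$$
which exceeds the dense deficit by an exponential factor. ∎

## 5. Concluding Remarks

For random sparse codes with prescribed degrees and optimal decoding, no search over degree distributions is needed: at given mean degrees, both sides should be as regular as possible. On the Gaussian channel at large degree, the advantage over dense spreading comes from the chips. Fixing the user degrees recovers the dense value to order $1/L$, and exceeding it at that order requires chip degrees with less than Poissonian variance, and so some coordination between users.

The comparison of the partly regular ensemble with dense spreading is proved only for large $L$, whereas [1] suggests that it holds at every degree. We have not computed $L_1$, and Theorem 4 shows that for binary symbols it must diverge as the noise vanishes. The results concern spectral efficiency; they do not rank bit error rates or belief propagation thresholds. Finally, optimality is within the ensembles of section 2.1, and does not extend to designed matrices such as those built from orthogonal blocks.
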